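# When Should the Subset Size Be Randomized? Admissible Mixtures of t-subset Randomized Response Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $t$-subset randomized response design reports a random set of $t$ out of $k\ge3$ categories. RAPPOR is a mixture of such designs, in which $t$ is itself random. We ask which mixtures are admissible under squared error loss when the estimand, the estimator and the sample size are left open. We consider non-interactive $\epsilon$-locally private designs and put $\gamma=e^\epsilon$. Suppose that $\gamma\le3$, or that $\gamma\le9$ and $k$ exceeds an absolute constant. We prove that a mixture is then admissible if and only if it uses one size or two consecutive sizes, lying between an explicit $t_0\approx k/(1+\gamma)$ and $k/2$. One of these mixtures dominates any given design that treats the categories symmetrically, including RAPPOR. The conclusion fails under weaker privacy. For fixed $\gamma>7+4\sqrt3\approx13.93$ and large $k$, no mixture of two consecutive sizes dominates RAPPOR. For fixed $N$, $\gamma=k^2$ and large $k$, every mixture of the sizes $1,\dots,N$ is admissible.

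*Key words and Phrases:* Complete class; Fisher information; less noisy order; local differential privacy; RAPPOR algorithm; squared error loss.

## 1. Introduction

Randomized response (RR), which goes back to Warner (1965), protects respondents by replacing each true value with a random output. Let the survey variable have categories $1,\dots,k$, where $k\ge3$, and probability vector $\pi$. An RR design is a finite matrix $P$ without zero rows, whose $j$th column is the output distribution for category $j$. It is applied independently to each respondent. It provides $\epsilon$-local differential privacy when no two entries of a row have a ratio exceeding $\gamma=e^\epsilon$. We fix $\gamma>1$, consider only such designs, and write
$$\delta=\gamma-1,\qquad c_t=k+\delta t .$$

The $t$-subset design $P_t$ of Wang et al. (2016) and Ye and Barg (2018) outputs a set $S$ of $t$ categories. For true category $j$, the probability of $S$ is
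$$\frac{k\,\{1+\delta\mathbf 1_S(j)\}}{\binom kt c_t}.\tag{1.1}$$
A *mixture* $P_w$ draws $t\in\{1,\dots,k-1\}$ with probability $w_t$ and then applies $P_t$. We call it *adjacent* if it uses only one size or two consecutive sizes.

Basic RAPPOR (Erlingsson et al., 2014) flips each coordinate of the indicator vector of the true category independently, with probability $1/(1+\sqrt\gamma)$. Chai and Nayak (2019) observed that it mixes $P_0,\dots,P_k$, where $P_0$ and $P_k$ carry no information. Their modified RAPPOR design omits these two sizes and renormalizes the weights.

Two known results bear on whether mixing is useful. Every mixture is admissible in the sense of Blackwell (1953), by a theorem of Chai and Nayak (2018). On the other hand, when $\pi$ is estimated by minimax linear unbiased estimators under total squared error, a single size near $k/(1+\gamma)$ is at least as good as every mixture (Chai and Nayak, 2019, Theorem 4.2). The first criterion excludes no mixture, and the second concerns one use of the data. Survey data have many uses, and most are judged by mean squared error. This leads to our question: *can a random subset size be replaced by an essentially fixed one, without increasing any user's mean squared error?*

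The answer depends on the privacy level. Section 2 formulates the criterion. Section 3 shows that the answer is yes for $\gamma\le3$, and for $\gamma\le9$ with $k$ large, and finds all admissible mixtures in these cases. Section 4 shows that the answer is no for $\gamma>7+4\sqrt3$ and large $k$. It also shows that, as $k$ and $\gamma$ grow, admissible mixtures can use arbitrarily many sizes. Section 5 lists what remains open.

## 2. A Criterion for Squared Error Loss

Let $D_u$ denote the diagonal matrix with diagonal $u$. For a design $P$, put
$$J_P(\pi)=P'D_{P\pi}^{-1}P,\qquad I_P(\pi,v)=v'J_P(\pi)v\quad\text{for }\textstyle\sum_jv_j=0 .$$
Thus $I_P(\pi,v)$ is the Fisher information at $\pi$ in the direction $v$.

**Definition 2.1.** *$P$ dominates $A$ if $I_P(\pi,v)\ge I_A(\pi,v)$ for all $\pi$ and $v$. It is better than $A$ if, in addition, $I_P\ne I_A$. A design is admissible if no design at the same privacy level is better.*

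Since $J_P(\pi)\pi=\mathbf 1$, domination means that $J_P(\pi)-J_A(\pi)$ is always nonnegative definite. Also, $I_P(\pi,\tilde\pi-\pi)$ is the $\chi^2$ divergence of $P\tilde\pi$ from $P\pi$. By Makur and Polyanskiy (2018, Theorem 1), domination is therefore the "less noisy" order of Körner and Marton (1977).

The next proposition gives its meaning for estimation. It combines least squares duality with the known tensorization of this order; see Hirche (2026) for related variance comparisons.

**Proposition 2.1.** *$P$ dominates $A$ if and only if, for every $n$ and every real statistic $g$ of $n$ responses under $A$, there is a statistic $h$ of $n$ responses under $P$ such that*
$$E(h\mid X)=E(g\mid X),\qquad V(h\mid X)\le V(g\mid X)$$
*for every vector $X$ of true values.*

*Proof.* First let $n=1$. For any $\theta\in\mathbb R^k$,
$$\inf\{E_\pi h^2:P'h=\theta\}=\sup_u\{2u'\theta-u'J_P(\pi)u\}.$$
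Suppose that $P$ dominates $A$, and take $\theta=A'g$. For each $\pi$ there is then an $h$ with $P'h=A'g$ and $E_\pi h^2\le E_\pi g^2$. These $h$ lie in a bounded set, because $P$ has positive entries. The difference $E_\pi h^2-E_\pi g^2$ is convex in $h$ and linear in $\pi$, so the minimax theorem gives one $h$ that works for all $\pi$.

Conversely, apply the stated property to $g=D_{A\pi}^{-1}Au$. This gives
$$u'J_Au=2u'A'g-E_\pi g^2\le2u'P'h-E_\pi h^2\le u'J_Pu .$$

For general $n$, let $W$ be any transition matrix with positive entries. Then
$$u'J_{P\otimes W}(\pi)u=\sum_zu_z'J_P(\pi_z)u_z,$$
where $\pi_z(j)=\sum_lW_{zl}\pi(j,l)$ and $u_z$ is defined likewise. As $J_P$ is homogeneous in its argument, $P\otimes W$ dominates $A\otimes W$. Replace one factor at a time, and apply the case $n=1$ to the $n$-fold products. □

A dominating design thus gives no larger mean squared error for any estimand, whether the original estimator is linear or not and biased or not.

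Write $I_t$ for $I_{P_t}$ and $v(S)=\sum_{j\in S}v_j$, and let $E_t$ denote the average over all sets of size $t$. By (1.1),
$$I_t(\pi,v)=\frac{k\delta^2}{c_t}\,E_t\Big[\frac{v(S)^2}{1+\delta\pi(S)}\Big],\qquad I_{P_w}=\sum_tw_tI_t.\tag{2.1}$$

Call a design *symmetric* if permuting its columns only permutes its rows. Mixtures and RAPPOR are symmetric. Part (b) below uses the row splitting argument of Kairouz et al. (2016).

**Lemma 2.1.** *(a) The function $I_{P_w}$ determines $w$. (b) Every symmetric design is dominated by a mixture. (c) A mixture is admissible if and only if no other mixture dominates it.*

*Proof.* (a) The vectors $\mathbf 1+\delta\mathbf 1_S$, for nonempty proper $S$, are pairwise non-proportional. So the functions $1/(1+\delta\pi(S))$ have distinct poles and are linearly independent. Use (2.1) with a $v$ for which all these $v(S)$ are nonzero.

(b) Each row is a nonnegative combination of vectors $\mathbf 1+\delta\mathbf 1_S$. By the Cauchy–Schwarz inequality, splitting it accordingly cannot decrease $I$. Next symmetrize the design, by applying a uniformly random, announced permutation to the categories. The result still dominates the original symmetric design. After merging proportional rows, it mixes $P_0,\dots,P_k$. Finally, move the weights of $P_0$ and $P_k$ to $P_1$.

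(c) Necessity follows from (a). If some design is better than $P_w$, so is its symmetrization, and by (b) so is a mixture. □

We shall use two particular choices of $(\pi,v)$. Let $e_j$ be the $j$th unit vector. For the first, take $\pi=e_1$ and $v=e_1-\mathbf 1/k$. For the second, take $\pi$ uniform on $\{3,\dots,k\}$ and $v=e_1-e_2$. Up to positive factors free of $t$, the resulting values of $I_t$ are
$$t(k-t)\qquad\text{and}\qquad\frac1{\psi(t)},\quad\text{where }\ \psi(t)=\frac{c_t(c_t-\gamma-1)}{t(k-t)}.\tag{2.2}$$

Let $t_1=\lfloor k/2\rfloor$, and let $t_0$ be the largest minimizer of $\psi$ on $\{1,\dots,t_1\}$. Let $\mathcal C$ be the class of adjacent mixtures whose sizes lie in $[t_0,t_1]$.

## 3. Derivation of the Admissible Mixtures

We first reduce the comparison of $P_t$ with a mixture to inequalities between quadratic forms in two variables. We use this to remove the sizes outside $[t_0,t_1]$. The main step is then to show that each size strictly between $t_0$ and $t_1$ dominates a mixture of its two neighbors.

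### 3.1. A Comparison Inequality

For $0\le d\le\min(s,k-s)$, put $a=s-d$, $b=k-s-d$ and
$$\nu_{d,s}=ab,\qquad c_{d,s}=\gamma a+b,$$
$$Q_{d,s}(x,y)=(a+\gamma b)x^2+2\delta\sqrt{ab}\,xy+(\gamma a+b)y^2 .$$
The form $Q_{d,s}$ is nonnegative, since
$$(a+\gamma b)(\gamma a+b)=\gamma(a+b)^2+\delta^2ab .\tag{3.1}$$

**Lemma 3.1.** *Fix $t\le k/2$ and a mixture $P_w$. Let $\lambda_d(s)$ be real numbers with $\lambda_1(s)=(\nu_{0,s}/\nu_{0,t})^{1/2}$, and with $\lambda_d(s)=0$ for $d>\min(t,s,k-s)$. Suppose that for $d=0,\dots,t$ and all real $x,y$,*
$$\sum_sw_s\frac{c_t}{c_s}\,Q_{d,s}\big(\lambda_d(s)x,\lambda_{d+1}(s)y\big)\le Q_{d,t}(x,y),\tag{3.2}$$
*where the sum is over $s$ with $\min(s,k-s)\ge d$. Then $P_t$ dominates $P_w$.*

*Proof.* Identify a set with its indicator vector $z$. Let $H_d(m)$ be the space of homogeneous multilinear polynomials $p$ of degree $d$ in $z_1,\dots,z_m$ with $\sum_i\partial p/\partial z_i=0$. Write $s^{(d)}=s(s-1)\cdots(s-d+1)$. We use two standard facts (Filmus, 2016, Sections 3 and 4).

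- For $t\le m/2$, each function on the $t$-subsets of $\{1,\dots,m\}$ is uniquely a sum $\sum_{d\le t}p_d$ with $p_d\in H_d(m)$.
- Under the uniform distribution on $s$-subsets, $0\le s\le m$, the spaces $H_d(m)$ are mutually orthogonal. On $H_d(m)$ we have $E(p^2)=s^{(d)}(m-s)^{(d)}\|p\|^2$, for a Euclidean norm that does not depend on $s$.

Put $n_d(s)=s^{(d)}(k-s)^{(d)}$ and $\theta_d=\lambda_d(s)\{n_d(t)/n_d(s)\}^{1/2}$, with $\theta_d=0$ if $n_d(s)=0$. For $f=\sum p_d$ on the $t$-subsets, define $T_sf=\sum\theta_dp_d$ on the $s$-subsets. With $\ell_j=1+\delta z_j$, we claim that
$$\sum_s\frac{w_s}{c_s}E_s\Big[\frac{(T_sf)^2}{\ell_j}\Big]\le\frac1{c_t}E_t\Big[\frac{f^2}{\ell_j}\Big].\tag{3.3}$$
By symmetry, it suffices to take $j=k$.

For $\beta\in H_d(k-1)$, let $\beta^+$ be obtained by multiplying each monomial of $\beta$ by the sum of those $z_i$, $i<k$, that it does not contain. Direct differentiation gives $\sum_i\partial\beta^+/\partial z_i=(k-1-2d)\beta$. Hence
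$$\tilde\beta=(k-1-2d)z_k\beta-\beta^+\in H_{d+1}(k).$$
On $s$-subsets we have $\beta^+=(s-z_k-d)\beta$. So, with $a=s-d$ and $b=k-s-d$, the function $\tilde\beta$ equals $b\beta$ when $z_k=1$ and $-a\beta$ when $z_k=0$.

For $d<t$, take $\beta_d=(k-1-2d)^{-1}\partial p_{d+1}/\partial z_k$, and set $\beta_{-1}=\beta_t=0$. Then $p_d=\alpha_d+\tilde\beta_{d-1}$ with $\alpha_d,\beta_d\in H_d(k-1)$. Conditioning on $z_k$ and using the second fact with $m=k-1$, we obtain
$$k\gamma E_s\Big[\frac{(T_sf)^2}{\ell_k}\Big]=\sum_dn_d(s)\Big\{a\|\theta_d\alpha_d+b\theta_{d+1}\beta_d\|^2+\gamma b\|\theta_d\alpha_d-a\theta_{d+1}\beta_d\|^2\Big\}.$$
Let $x_i$ and $y_i$ be the coordinates of $n_d(t)^{1/2}\alpha_d$ and $-n_{d+1}(t)^{1/2}\beta_d$ in an orthonormal basis. Since $n_{d+1}(s)=ab\,n_d(s)$, the $d$th term equals
$$\sum_iQ_{d,s}\big(\lambda_d(s)x_i,\lambda_{d+1}(s)y_i\big).$$
The same calculation for $f$ itself gives $\sum_iQ_{d,t}(x_i,y_i)$. Thus (3.2) implies (3.3).

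Now fix $\pi$ and $v$. Put $\ell=\sum_j\pi_j\ell_j$, and let $f_j=\ell_jv(S)/\ell$ on the $t$-subsets. Then $\sum_j\pi_jf_j=v(S)$, which belongs to $H_1(k)$. Since $\theta_1=1$, we also have $\sum_j\pi_jT_sf_j=v(S)$ on the $s$-subsets. By the Cauchy–Schwarz inequality,
$$E_s\frac{v(S)^2}{\ell}\le\sum_j\pi_jE_s\frac{(T_sf_j)^2}{\ell_j},\qquad\text{while}\qquad E_t\frac{v(S)^2}{\ell}=\sum_j\pi_jE_t\frac{f_j^2}{\ell_j}.$$
The lemma follows from (3.3) and (2.1). □

One choice of $\lambda_d(s)$ makes (3.2) particularly simple. Define
$$G_d(s)=\frac{\nu_{d,s}}{\nu_{d,t}},\qquad\rho_d(s)=G_d(s)\frac{c_{d,t}\,c_{d+1,t}}{c_{d,s}\,c_{d+1,s}},\qquad r_d(s)=\prod_{i<d}\rho_i(s),$$
$$U_d=\sum_sw_sr_d(s),\qquad V_d=\sum_sw_sr_d(s)G_d(s),\qquad K_{d,s}=\frac{\delta^2\nu_{d,s}}{\gamma(k-2d)^2}\le\frac{\delta^2}{4\gamma}.$$

**Lemma 3.2.** *Let $t\le k/2$ and $1\le m<k/2$, with $m\le\min(t,s,k-s)$ whenever $w_s>0$. Let $R_0,\dots,R_m$ be positive, with $R_0=R_1=1$. Suppose that for each $d<m$ we have $R_d^2\ge U_d$, $R_{d+1}^2\ge V_d$ and*
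$$(R_d^2-U_d)(R_{d+1}^2-V_d)\ge K_{d,t}V_d(R_{d+1}-R_d)^2.\tag{3.4}$$
*Suppose also that*
$$\sum_sw_sr_m(s)(1+K_{m,s})\le R_m^2.\tag{3.5}$$
*Then $P_t$ dominates $P_w$.*

*Proof.* Take $\lambda_d(s)=0$ for $d>m$, and
$$\lambda_d(s)=\frac1{R_d}\Big\{r_d(s)\frac{c_s\,c_{d,s}}{c_t\,c_{d,t}}\Big\}^{1/2}\qquad(d\le m).$$
This gives the required $\lambda_1$. For $d<m$, (3.1) yields
$$Q_{d,s}(x,y)=\frac{\gamma(k-2d)^2}{c_{d,s}}\Big[x^2+K_{d,s}\Big(x+\frac{c_{d,s}\,y}{\delta\sqrt{\nu_{d,s}}}\Big)^2\Big].$$
Substitute $x=R_dX$ and $c_{d,t}\,y/(\delta\sqrt{\nu_{d,t}})=R_{d+1}(Z-X)$. Then (3.2) becomes
$$U_dX^2+K_{d,t}V_dZ^2\le R_d^2X^2+K_{d,t}\{R_{d+1}Z-(R_{d+1}-R_d)X\}^2.\tag{3.6}$$
The difference of the two sides has nonnegative diagonal coefficients, and its determinant is nonnegative by (3.4).

For $d=m$, (3.2) follows from (3.5) and the bound $Q_{m,t}(x,y)\ge\gamma(k-2m)^2x^2/c_{m,t}$. For $d>m$, its left side is zero. □

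### 3.2. Very Small and Very Large Sizes

Writing $M=a+b$, define
$$\Psi(a,b)=\frac{(\gamma a+b)(\gamma a+b-\gamma-1)}{ab}=\frac{M-1-\gamma}a+\frac{\gamma^2(M-1-1/\gamma)}b-\delta^2 .$$
Then $\psi(t)=\Psi(t,k-t)$. For $2\le a\le b$, the inequality $\Psi(a,b)\le\Psi(a-1,b+1)$ is equivalent to
$$\gamma^2(M-1-1/\gamma)\,a(a-1)\le(M-1-\gamma)\,b(b+1).\tag{3.7}$$

This holds if $b\ge\gamma a$, because then $M(a-1)/a\le M-1-\gamma$. In the other direction, (3.7) implies $M>1+\gamma$ and $b(b+1)\ge\gamma^2a(a-1)$. As $(b+1)/a\le b/(a-1)$, it therefore implies $b\ge\gamma(a-1)$.

The function $\psi$ is convex if $k>1+\gamma$, and increasing otherwise. So it is nonincreasing up to $t_0$ and strictly increasing from $t_0$ to $t_1$. The preceding observations now give
$$\Big|t_0-\frac k{1+\gamma}\Big|<1,\qquad\text{and}\qquad k-t<\gamma t\ \text{ for }t_0<t\le t_1.\tag{3.8}$$

**Lemma 3.3.** *For every $\gamma>1$, the design $P_s$ is dominated by $P_{t_1}$ if $s>t_1$, and by $P_{t_0}$ if $s<t_0$.*

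*Proof.* Apply Lemma 3.2 with $w_s=1$, $m=\min(s,k-s)$ and all $R_d=1$. Since $K_{m,s}=0$, it suffices to show that $G_d(s)\le1$ and $\rho_d(s)\le1$ for $d<m$. If $s>t=t_1$, both follow from $\nu_{d,s}\le\nu_{d,t}$ and $c_{d,s}>c_{d,t}$.

For the other case, it suffices by transitivity to take $2\le t\le t_0$ and $s=t-1$. Again $G_d(s)\le1$. The condition $\rho_d(s)\le1$ is (3.7) at $(a,b)=(t-d,k-t-d)$, and it holds for $d=0$. So we need only show that (3.7) passes from $(a,b)$ to $(a-1,b-1)$ when $a\ge3$.

Put $F(x)=\log(1-2/x)$, which is increasing and concave for $x>2$. In this passage, the logarithms of the left and right sides of (3.7) change by
$$F(a)+F(M-1-1/\gamma)\qquad\text{and}\qquad F(b+1)+F(M-1-\gamma),$$
respectively. Since $b\ge\gamma(a-1)$, both $b+1$ and $M-1-\gamma$ are at least $a$. Also $b+1-\gamma\ge a-1+\delta\ge a-1/\gamma$, so their sum is at least $a+(M-1-1/\gamma)$. Hence the second change is at least the first. □

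### 3.3. Intermediate Sizes

In this subsection $t_0<t<t_1$, and $s=t+\sigma$ with $\sigma=\pm1$. Note that
$$G_d(t+\sigma)=1+\frac{\xi}{\nu_{d,t}},\qquad\text{where }\ \xi=\sigma(k-2t)-1.\tag{3.9}$$

**Lemma 3.4.** *If $\gamma\le3$, then $P_t$ dominates the mixture with weights $w_{t\pm1}=c_{t\pm1}/(2c_t)$.*

*Proof.* Here the left side of (3.2) is a simple average over $\sigma$. We denote such averages by a bar. Put $g_d=\sqrt{G_d}$. Take $\lambda_0=c_s/c_t$ and $\lambda_1=g_0$, and for $2\le d\le t$ take
$$\lambda_d=\tau_d=\frac{1-u_d^2}{1+u_d^2},\qquad u_d=\frac1{2(t-d+1)}.$$
The one exception is $\lambda_t(t-1)=0$. Since $Q_{t-1,t-1}$ is diagonal, replacing this zero by $\tau_t$ only increases the left side of (3.2) for $d=t-1$. We do so below.

For $d=0$, (3.6) reduces to $V_0\le1$, which is $\delta(k-3t)\le k$. This holds because $t>k/4$, by (3.8). For $d=t$, only $s=t+1$ contributes, and (3.2) follows from $1+\gamma(k-2t-1)\le\gamma(k-2t)$.

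For the remaining $d$, put $a=t-d\ge1$ and $b=k-t-d\ge a+2$. Write the right side of (3.2) minus the left side as $Xx^2+2Zxy+Yy^2$. In each case we shall have $X,Y,Z\ge0$, so it remains to show $Z^2\le XY$. By (3.1),
$$\frac{\delta\sqrt{ab}}{\sqrt{(a+\gamma b)(\gamma a+b)}}\le\frac\delta{\gamma+1}\le\frac12.\tag{3.10}$$

*The case $2\le d<t$.* We have
$$X=(1-\tau_d^2)(a+\gamma b),\quad Y=(1-\tau_{d+1}^2)(\gamma a+b),\quad Z=\delta\sqrt{ab}\,(1-\tau_d\tau_{d+1}\bar g_d).$$
By (3.10), it is enough that the following quantity be at most 2:
$$\frac{1-\tau_d\tau_{d+1}\bar g_d}{\sqrt{(1-\tau_d^2)(1-\tau_{d+1}^2)}}=1+\frac1{2a(a+1)}+(1-\bar g_d)\,a(a+1)(1-u_d^2)(1-u_{d+1}^2).$$
For $a\ge2$, the arithmetic–geometric mean inequality gives $\bar g_d\ge(1-a^{-2})^{1/2}\ge1-0.54a^{-2}$. The quantity is then at most $1+1/12+0.81<2$. For $a=1$, we have $\bar g_d=\{(b-1)/(2b)\}^{1/2}>0.57$, and the quantity is at most $1.25+0.43\times1.5<2$.

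*The case $d=1$.* Put $\nu=(a+1)(b+1)$ and $H=\overline{g_0g_1}\le1$. By (3.9),
$$X=\frac{a+\gamma b+\delta(b-a)}\nu,\quad Y=(1-\tau_2^2)(\gamma a+b),\quad Z=\delta\sqrt{ab}\,(1-\tau_2H).$$
By (3.8), $b+1<3(a+1)$.

If $a=1$, then $b\in\{3,4\}$, $\tau_2=0.6$ and $H=\frac12\{3(b-1)/(b+1)\}^{1/2}>0.6$. The ratio $XY/Z^2$ decreases in $\gamma$, so take $\gamma=3$. For $b=3$ we get $Z^2<5<6.72=XY$. For $b=4$ we get $Z^2<7<8.512=XY$.

Now let $a\ge2$, and put $e=1/(ab)-1/\nu=(a+b+1)/(ab\nu)$. Since $|\xi|\le b-a+1$ and $G_0,G_1\ge1/2$,
$$\xi^2e\le\frac{b+1}{a(a+1)}<2\le(g_0+g_1)^2 .$$
Hence $(g_0-g_1)^2=\xi^2e^2/(g_0+g_1)^2\le e$, and so
$$2(1-H)=\frac1\nu+\frac1{ab}+\overline{(g_0-g_1)^2}\le\frac2{ab}.$$
It follows that
$$\frac{1-\tau_2H}{\sqrt{1-\tau_2^2}}\le\frac1{2a}+a(1-H)\le\frac1{2a}+\frac1b .$$
With $\varrho=\{(b+1)/(a+1)\}^{1/2}$, it suffices by (3.10) to show that
$$\sqrt\nu\Big(\frac1{2a}+\frac1b\Big)=\frac{a+1}{2a}\varrho+\frac{b+1}{b\varrho}\le2 .$$
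For $a=2$ we have $1\le\varrho\le5/3$, and the left side is at most $3\varrho/4+5/(4\varrho)\le2$. For $a\ge3$ we have $1\le\varrho\le\sqrt3$, and it is at most $2\varrho/3+6/(5\varrho)<2$. □

For large $k$, a different choice of weights covers a wider range of $\gamma$.

**Lemma 3.5.** *There is an absolute constant $k_0$ such that, if $\gamma\le9$ and $k\ge k_0$, then $P_t$ dominates a mixture of $P_{t-1}$ and $P_{t+1}$ with both weights positive.*

*Proof.* Put
$$h=\frac k{t(k-t)},\qquad x=\frac{k-2t}k,\qquad y=\frac{\gamma t-(k-t)}{c_t}.$$
By (3.8), $x,y\in(0,1)$ and $4\le kh\le12$. All error terms below are uniform in $\gamma$ and $t$. Direct calculation gives
$$\frac{(1+x)(1+y)}{(1-x)(1-y)}=\gamma,\qquad\frac{2\delta}{c_t}=h(x+y).\tag{3.11}$$
Since $\log\{(1+x)/(1-x)\}$ is convex on $[0,1)$ and $\gamma\le9$, we have $x+y\le1$. In particular, $xy\le1/4$.

Define
$$\kappa=\min\Big\{3,\frac{1-3x^2}{2x}\Big\},\qquad\eta=\frac{1-3y^2}2+\kappa y,\qquad w_{t+\sigma}=\frac12+\frac{\sigma h(\kappa+x)}4 .$$
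As $|\kappa|\le3$, the weights are positive for large $k$. If $\kappa=3$, then $\eta\ge(1+3y^2)/2$. Otherwise,
$$\eta=\frac{(x+y)(1-3xy)}{2x}\ge\frac1{8(1-y)}.$$
Using $y^2(1-y)\le4/27$, we get in both cases
$$\eta\ge1/8,\qquad y^2\le1.2\,\eta.\tag{3.12}$$

By (3.9), $G_0=1+\sigma hx-h^2(1-x^2)/4$. Thus
$$U_0=1,\qquad V_0=1-\frac{h^2}2\Big(\frac{1-3x^2}2-\kappa x\Big)\le1,$$
which gives the conditions of Lemma 3.2 for $d=0$.

For $i\le4\log k$, (3.9) and (3.11) yield
$$G_i=1+\sigma hx_i-\tfrac14h^2(1-x^2)+O((i+1)h^3),$$
$$\rho_i=1-\sigma hy_i+\tfrac14h^2(3y^2+2xy-1)+O((i+1)h^3).$$
Here $x_i$ and $y_i$ do not depend on $\sigma$, and they differ from $x$ and $y$ by $O((i+1)h)$. Under $w$, the mean of $\sigma$ is $h(\kappa+x)/2$. So the mean of $\rho_i$ is $1-\eta h^2/2+O((i+1)h^3)$. Multiplying out the products gives, for $1\le d\le4\log k$,
$$U_d=1+\tfrac12h^2\{d(d-1)y^2-d\eta\}+O(d^3h^3),$$
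$$V_d=U_d+(V_0-1)-dh^2xy+O(d^3h^3)\le U_d+O(d^3h^3).$$
In particular, $U_d$ and $V_d$ are $1+o(1)$ in this range.

For $d\ge1$, take
$$R_d=1+0.7\,\eta h^2(2^{d-1}-1),$$
and let $m$ be the first index with $R_m\ge2$. For large $k$ we have $m\le4\log k\le t-1$. Put $L_d=2^{d-2}\eta h^2$. We use (3.12), the bound $R^2\ge1+2(R-1)$, and the elementary inequality
$$2.8+1.2\,d(d-1)-d\le1.8\cdot2^{d-1}\qquad(d=1,2,\dots).$$
Since $d^3/2^d$ is bounded, these give, for $1\le d<m$,
$$R_d^2-U_d\ge(1-O(h))L_d,\qquad R_{d+1}^2-V_d\ge(3.8-O(h))L_d .$$
Also $R_{d+1}-R_d=1.4L_d$ and $K_{d,s}\le16/9$. As $(16/9)(1.4)^2<3.5$, (3.4) holds for large $k$. Finally, the left side of (3.5) is at most $25/9+o(1)$, and its right side is at least 4. Lemma 3.2 completes the proof. □

### 3.4. A Minimal Complete Class

**Theorem 3.1.** *Suppose that $\gamma\le3$, or that $\gamma\le9$ and $k\ge k_0$. Then every symmetric design is dominated by a member of $\mathcal C$. Moreover, a mixture is admissible, among all designs at privacy level $\gamma$, if and only if it belongs to $\mathcal C$.*

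*Proof.* By Lemmas 2.1 and 3.3, a symmetric design is dominated by a mixture $P_w$ with sizes in $[t_0,t_1]$. By Lemma 3.4 or 3.5, there are numbers $\omega_t\in(0,1)$, free of $(\pi,v)$, such that
$$I_t\ge\omega_tI_{t-1}+(1-\omega_t)I_{t+1}\qquad(t_0<t<t_1).$$
Choose $\zeta_{t_0}<\dots<\zeta_{t_1}$ recursively so that $\zeta_t=\omega_t\zeta_{t-1}+(1-\omega_t)\zeta_{t+1}$. For every $(\pi,v)$, the piecewise linear function through the points $(\zeta_t,I_t(\pi,v))$ is then concave. By Jensen's inequality, $P_w$ is dominated by the member of $\mathcal C$ under which $\zeta_t$ has the same mean. This proves the first assertion. By Lemma 2.1(c), it also shows that mixtures outside $\mathcal C$ are inadmissible.

As the mean size increases within $\mathcal C$, the mean of $t(k-t)$ strictly increases and that of $1/\psi(t)$ strictly decreases. By (2.2), no member of $\mathcal C$ dominates another. Now let a mixture $P_w$ dominate $P\in\mathcal C$. Some member of $\mathcal C$ dominates $P_w$, and this member must be $P$. Hence $I_{P_w}=I_P$. Lemma 2.1 gives $P_w=P$ and the admissibility of $P$. □

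**Remark 3.1.** For $\gamma\le3$, we may take $\zeta_t=\gamma t/c_t$, the probability that the reported set contains the true category. To improve a mixture, first move each size outside $[t_0,t_1]$ to the nearer endpoint. Then use the adjacent mixture that has the same probability of including the true category.

**Remark 3.2.** The condition on $k$ cannot be dropped at $\gamma=9$. For $k=6$ and $t=1,2,3$, the pairs in (2.2) are $(5,5/56)$, $(8,1/33)$ and $(9,3/200)$. The mixture with $w_1=1/4$ and $w_3=3/4$ has first mean 8 and second mean above $1/33$. No member of $\mathcal C$ dominates it.

Earlier results favor a fixed size for specified objectives. These include mutual information at the uniform distribution (Wang et al., 2016), asymptotic minimax $\ell_p^p$ risk for $1\le p\le2$ (Ye and Barg, 2019), and worst-case total squared error of unbiased estimators (Chai and Nayak, 2019; Pan, 2026). Nam et al. (2026) describe the invariant designs that are maximal in Blackwell's order, and obtain $t$-subset designs as solutions of invariant problems. In Theorem 3.1, one replacement design serves simultaneously for all estimands, estimators, populations and sample sizes. To our knowledge, the admissible mixtures under this criterion have not been determined before.

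## 4. Further Properties of RAPPOR and Other Mixtures

### 4.1. RAPPOR

RAPPOR and modified RAPPOR both put positive weight on informative sizes above $k/2$. By Lemma 3.3 and the linear independence in the proof of Lemma 2.1(a), both are inadmissible for every $k\ge3$ and $\gamma>1$. Under the conditions of Theorem 3.1, each is dominated by an adjacent mixture. For RAPPOR, $\gamma\le9$ means a flipping probability of at least $1/4$. The next result shows that some restriction on $\gamma$ is needed even for large $k$.

**Theorem 4.1.** *Fix $\gamma>7+4\sqrt3$. For all sufficiently large $k$, no adjacent mixture dominates RAPPOR.*

*Proof.* With $p=t/k$, the quantities in (2.2) are proportional to
$$b(p)=p(1-p),\qquad a_k(p)=\frac{\gamma p(1-p)}{(1+\delta p)\{1+\delta p-(\gamma+1)/k\}}.$$
These expressions also give the correct value, zero, at $t=0$ and $t=k$. On $[0,1]$, the function $a_k$ and its first three derivatives differ by $O(1/k)$ from $a(p)=\gamma p(1-p)/(1+\delta p)^2$ and its derivatives.

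Let $z=\log\{p/(1-p)\}$ and $\phi(z)=e^z/(1+e^z)^2$. Then $b=\phi(z)$ and $a=\phi(z+\epsilon)$. The point $p_*=1/(1+\sqrt\gamma)$ corresponds to $z=-\epsilon/2$. The function $\phi$ is even, and $\phi''=\phi(1-6\phi)$ is positive at $\epsilon/2$ exactly when $\sqrt\gamma>2+\sqrt3$. Thus
$$(a+b)'(p_*)=0,\qquad(a+b)''(p_*)>0 .$$

Under RAPPOR, the size $T$ is a sum of $k$ independent Bernoulli variables. The variable $T/k-p_*$ has mean $O(1/k)$, variance $p_*(1-p_*)/k$ and third absolute moment $O(k^{-3/2})$. By Taylor expansion,
$$Ea_k(T/k)=a(p_*)+O(1/k),\qquad Eb(T/k)=b(p_*)+O(1/k),$$
and, for some $C>0$,
$$E(a_k+b)(T/k)=(a_k+b)(p_*)+\frac{C+o(1)}k.\tag{4.1}$$

Suppose that a mixture of sizes $t$ and $t+1$ dominates RAPPOR. Since $b$ increases on $[0,p_*]$ and $b'(p_*)>0$, we must have $t/k\ge p_*-O(1/k)$. Since $a$ decreases on $[p_*,1]$ and $a'(p_*)<0$, we must also have $t/k\le p_*+O(1/k)$. The mean of $a_k+b$ under this mixture is therefore $(a_k+b)(p_*)+O(k^{-2})$. For large $k$ this is smaller than (4.1), a contradiction. □

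**Remark 4.1.** The advantage of mixing can be large. Fix $\gamma$ and let $k\to\infty$. If $P_w$ is the equal mixture of $P_{t_0}$ and $P_{t_1}$, the means of $a_k$ and $b$ are both at least $1/8-o(1)$. Under an adjacent mixture $P$, one of them is at most $\phi(\epsilon/2)+o(1)$, and $\phi(\epsilon/2)<\gamma^{-1/2}$. So for large $k$, the inequality $C\,I_P\ge I_{P_w}$ requires a sample size factor $C>\sqrt\gamma/8$.

### 4.2. Mixtures of Many Sizes

One might expect that a bounded number of sizes always suffices. This is false.

**Theorem 4.2.** *Fix a positive integer $N$ and let $\gamma=k^2$. For all sufficiently large $k$, every mixture of $P_1,\dots,P_N$ is admissible.*

*Proof.* We may assume that $N$ is even. The $n$-point Gauss–Legendre rule on $[0,1]$ has interior nodes and positive weights. It integrates $x^j$ exactly for $j<2n$, and strictly underestimates the integral for $j\ge2n$ (Davis and Rabinowitz, 1984, Section 2.7). Average the rules with $N/2$ and $N$ points. This gives at least $N$ distinct nodes $x_i\in(0,1)$, and weights $u_i>0$, such that
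$$\sum_iu_ix_i^{t-1}=\frac1t\quad(1\le t\le N),\qquad\sup_{t>N}\ t\sum_iu_ix_i^{t-1}<1.\tag{4.2}$$

Put $m_i=\lceil(1-x_i)(k-2)\rceil$ and $B(t)=t(k-t)/c_t$, and take $v=e_1-e_2$. For $\pi=(e_1+e_2)/2$, (2.1) is proportional to $B(t)$. For $\pi$ uniform on $m_i$ of the categories $3,\dots,k$, it is proportional to $B(t)j_i(t)$, where
$$j_i(t)=E\Big[\frac1{1+\delta Y/m_i}\Big].$$
Here $Y$ counts how many of these $m_i$ categories lie in a random $(t-1)$-subset of $\{3,\dots,k\}$. Separating the event $Y=0$ shows that
$$j_i(t)\le x_i^{t-1}+\frac1k\ \text{ for all }t,\qquad j_i(t)\to x_i^{t-1}\ \text{ for fixed }t.\tag{4.3}$$

The matrix $(x_i^{t-1})$, $t\le N$, has rank $N$. For large $k$, so does $(j_i(t))$, and there are positive weights $\tilde u_i=u_i+o(1)$ with
$$\sum_i\tilde u_ij_i(t)=\frac1t+\frac{t^2}{k-t}\qquad(t\le N).$$
For $t>N$ we have $t^2/(k-t)>4/k$. By (4.2) and (4.3), the left side is then strictly smaller than the right side for all $N<t<k$, once $k$ is large.

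Since $\gamma=k^2$,
$$\frac1{B(t)}=k+t+\frac1t+\frac{t^2}{k-t}.$$
Consequently,
$$F(t)=(k+t)B(t)+\sum_i\tilde u_iB(t)j_i(t)\le1,$$
with equality exactly when $t\le N$. Moreover, $(k+t)B(t)=(k-k/\delta)B(t)+t(k-t)/\delta$. In view of (2.2), $F$ is a positive combination of functions $t\mapsto I_t(\pi,v)$.

Let $w$ be supported on $\{1,\dots,N\}$, and suppose that $P_{w'}$ dominates $P_w$. Then $\sum_tw'_tF(t)\ge1$. So $w'$ is also supported on $\{1,\dots,N\}$, and each component of $F$ has the same mean under $w$ and $w'$. Since $(j_i(t))$ has rank $N$, it follows that $w'=w$. Lemma 2.1(c) completes the proof. □

## 5. Discussion

Whether the subset size should be random depends on the privacy level. Under the conditions of Theorem 3.1, the choice of a symmetric design for squared error reduces to one number, the mean size, and randomization is needed only to round that number. Under weak privacy, admissible mixtures can involve many sizes.

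We have not located the transition exactly. For large $k$, the range $9<\gamma\le7+4\sqrt3$, or roughly $2.20<\epsilon\le2.63$, remains open. We have not computed $k_0$, nor classified the admissible mixtures for $3<\gamma\le9$ and smaller $k$. Our admissibility statements allow asymmetric competitors, but we do not classify the admissible asymmetric designs, and we do not treat interactive mechanisms. Finally, Proposition 2.1 gives only the existence of the improved estimators, and convenient formulas for them would be useful in practice.
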